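\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage{clrscode}

\newcommand{\col}{\mathit{col}}

\title{Dynamic Reduction with Cycles: Keeping an Automaton Minimal
  under Output Merges in Near-Linear Expected Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Tiedemann, Andersen and Pagh keep a decision diagram reduced during
  search, in near-linear expected time per branch, by merging nodes
  with identical outgoing edges. This rule is incomplete for automata
  with cycles, and minimizing from scratch after every change takes
  quadratic time. We show that a deterministic automaton with outputs,
  having $N$ states, two input letters and arbitrary cycles, can be
  kept minimal while its outputs are merged online. The algorithm is
  always correct and uses $O(N\log^7 N)$ expected total time and
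  $O(N)$ space. As a consequence, a DFA of size $m$ over any alphabet
  can be kept minimal under removal of letters in $O(m\log^8 m)$
  expected total time, provided that the removable letters are named
  in advance and no word containing one of them labels a cycle at two
  different states. Nothing is assumed about the other letters. We
  also obtain a congruence closure algorithm, with near-linear expected
  time, for data-valued uninterpreted functions over recursively
  defined infinite trees. Removal of arbitrary letters in near-linear
  total time remains open.
\end{abstract}

\section{Introduction}
An ad-hoc constraint is often compiled into a multi-valued decision
diagram (MDD) or a deterministic finite automaton (DFA). As a search
restricts the constraint, states that used to differ become
equivalent. Tiedemann, Andersen and Pagh \cite{TAP} proposed to merge
such states at once, a process they call \emph{dynamic reduction}. The
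rest of the search then works on a smaller structure, and domain
entailment becomes visible. For an MDD with nodes $V$ and edges $E$,
their method takes expected time $O(|E|\log|V|)$ over a branch of the
search tree. They also point out that efficient dynamic minimization
is missing from the regular constraint \cite{Pesant}, which minimizes
its DFA once and then unfolds it into layers.

Can the automaton itself be kept minimal, without unfolding it? The
rule of \cite{TAP} merges two nodes when their outgoing edges are
identical, and it is complete because an MDD is acyclic. Suppose that
two states $p$ and $q$ have the same output and a loop on the letter
$0$, and that the letter $1$ takes them to $u$ and $v$. When $u$ and
$v$ are merged, $p$ and $q$ become equivalent. The rule misses this,
since the two loops still have different endpoints. In general the
loops are replaced by large strongly connected components, and one
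change can collapse most of the automaton although no two states have
identical edges.

There are three direct remedies: minimize again after each change,
keep track of all pairs of states, or unfold to a depth equal to the
number of states. Each takes at least quadratic time in the worst case.

We give a near-linear solution for the basic way in which an automaton
can lose information, namely that two of its outputs are declared
equal. The transitions may form arbitrary cycles, and each merge may
depend on the answers to the earlier ones. For $N$ states and a binary
alphabet the expected total time is $O(N\log^7N)$ (Theorem
\ref{thm:main}). The method stores, for all pairs of states, the first
test that tells them apart, and it does so in a single tree of linear
size. We order the tests at random in such a way that each state has
to be moved in this tree only a polylogarithmic number of times in
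expectation. We then show how to move many states whose positions
depend on each other cyclically, at polylogarithmic cost per state.

Section \ref{sec:search} specifies the operations, and Section
\ref{sec:tree} introduces the tree. Section \ref{sec:update} shows how
to update it, and Section \ref{sec:count} bounds the total work. In
Section \ref{sec:remove} we apply the result to value removal and
domain entailment, and in Section \ref{sec:cc} to congruence closure.

\subsection{Related Work}
A DFA with $n$ states and $m$ transitions can be minimized in
$O(m\log n)$ time by partition refinement \cite{Hopcroft,VL}. If all
merges of outputs are known beforehand, they can be treated as
refinements in reverse order. A search does not know its future
restrictions, so this is of no help to it. Online merging has been
available for the local rule above, which is the rule of congruence
closure \cite{DST}.

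Several papers treat changing cyclic structures. Mauborgne
\cite{Mauborgne} adds new cyclic terms to a minimal graph, in
quadratic time in the worst case; see \cite{HW,Couvreur} for
refinements and for automata. Weakly acyclic diagrams \cite{WAD}
retain the efficiency of decision diagrams by allowing no cycles other
than loops. Carrasco and Forcada \cite{CF} add and remove single
words. Deng et al.\ \cite{Deng} maintain bisimulations of cyclic graphs
under edge updates, and Nicol and Frohme \cite{NF} rerun a
minimization algorithm at intervals during determinization. Our
contributions relate to this work as follows.

\begin{itemize}
\item Firstly, we handle online merging of outputs, on arbitrary
  transition graphs, in near-linear expected total time. We know of no
  earlier subquadratic bound.
\item Secondly, we extend dynamic reduction from MDDs to DFAs (Theorem
  \ref{thm:dfa}). The near-linear bound needs the removable letters to
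  be named in advance and to be \emph{twin-free}: no word containing
  one of them labels a cycle at two different states. This covers all
  letters of an MDD without long edges and all letters of a sliding
  window automaton. The remaining letters may form any cycles.
\item Thirdly, we combine congruence closure with equality of infinite
  trees (Theorem \ref{thm:cc}), for formulas in which every tree has a
  recursive definition and every function returns data. The procedure
  of Reynolds and Blanchette \cite{RB} covers many more formulas, but
  we know of no subquadratic bound for this fragment.
\end{itemize}

Several ingredients are borrowed. Our tree is a Burkhard--Keller tree
\cite{BK} with random priorities as in a treap \cite{SA}. Trees of
separating words are standard in automata learning and testing
\cite{KV,SMJ}. We count records of a random order as in Cohen's
least-element lists \cite{Cohen}. Random witnesses are a familiar tool
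against deletions \cite{RZ}, and the proof of Lemma \ref{lem:cut} is in
the spirit of Russo's formula \cite{Russo}. Lemma \ref{lem:close} is
the signature technique of \cite{DST,TAP}.

\subsection{Notation}
We call the outputs \emph{colours}. Logarithms are binary,
$H_N=\sum_{i\le N}1/i$, and $\varepsilon$ is the empty word. Time and
space refer to a RAM with words of logarithmic length.

\begin{definition}[Coloured automaton]
  A coloured automaton is a finite set of states in which each state
  $q$ has a colour $\col(q)$ and two successors $q0$ and $q1$. For
  $w\in\{0,1\}^*$, the state reached from $q$ along $w$ is written
  $qw$. States $p$ and $q$ are \emph{equivalent} if
  $\col(pw)=\col(qw)$ for all $w$.
\end{definition}

To \emph{keep the automaton minimal} means to store, for each state,
the name of its equivalence class. The classes are the states of the
minimal automaton, and the transitions of a class can be read from any
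member. Larger alphabets are treated in Section \ref{sec:remove}.

\section{Searching with an automaton}\label{sec:search}
The data structure starts empty and is given a bound $N\ge2$ on the
number of states. It offers three operations.

\begin{itemize}
\item \proc{Add}$(S)$ adds a nonempty set $S$ of states. Their
  successors may be old or new states, and their colours may be
  existing or fresh.
\item \proc{Merge}$(c,c')$ identifies two different colours.
\item \proc{Backtrack}$()$ undoes the latest operation that is still
  in effect.
\end{itemize}

\proc{Add} and \proc{Merge} report which classes they have united,
where a new state starts as a class of its own. In a report we name
each class by its oldest state and sort the list. The reports therefore
do not depend on the random choices of the data structure. The caller
may choose its operations from the earlier reports, but it does not see
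those random choices. Once the caller's own random bits are fixed, its
sequence of operations is fixed, and we analyse it as such.

As in \cite{TAP}, \proc{Backtrack} uses a stack of memory changes. Its
cost, and the size of the stack, are bounded by the work to be undone.
We do not consider it further. All bounds refer to a sequence of
\proc{Add} and \proc{Merge} operations, that is, to one branch of the
search tree.

\section{Separating the states}\label{sec:tree}
\subsection{Ordering the tests}
Each colour $c$ has an integer \emph{level} $\ell(c)$ and a \emph{rank}
$\rho(c)$. A fresh colour in \proc{Add} has level $0$. The ranks are
independent and uniform in $[0,1]$. Colours are ordered
lexicographically by their \emph{position} $(\ell(c),\rho(c))$, which
never changes. There will be at most $2N$ colours, and ranks are only
ever compared, so an implementation can use a random permutation.

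A \emph{test} is a pair $(c,w)$ of a current colour and a word. A state
$q$ passes it if $\col(qw)=c$. The test \emph{separates} $p$ and $q$ if
exactly one of them passes. We order the tests by colour, then by the
length of the word, and then lexicographically. This is a well-order,
and we add a largest element $\infty$. The \emph{separator} $s(p,q)$ is
the first test that separates $p$ and $q$, or $\infty$ if they are
equivalent. Since a test has only two outcomes,
\begin{align}
  s(p,r)&\ge\min\{s(p,q),s(q,r)\},
  \text{ with equality if } s(p,q)\ne s(q,r), \label{eq:ultra}\\
  s(p,r)&>t \quad\text{if } s(p,q)=s(q,r)=t\ne\infty. \label{eq:binary}
\end{align}

For a letter $a$ put $a\cdot(c,w)=(c,aw)$ and $a\cdot\infty=\infty$.
This map preserves the order, and $a\cdot t>t$ for every test $t$. Let
$s_0(p,q)=\infty$ if $p$ and $q$ have the same colour. Otherwise let
$s_0(p,q)=(c,\varepsilon)$, where $c$ is the earlier of their colours.
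The test $a\cdot t$ separates $p$ and $q$ exactly when $t$ separates
$pa$ and $qa$. Hence
\begin{equation}\label{eq:rec}
  s(p,q)=\min\{s_0(p,q),\ 0\cdot s(p0,q0),\ 1\cdot s(p1,q1)\}.
\end{equation}

\subsection{The separator tree}
The states receive distinct \emph{priorities} $\pi(q)$ from a uniformly
random permutation that is independent of the ranks. The \emph{leader}
of a set of states is its member with the smallest priority. We write
\[ B(q,t)=\{r \mid s(q,r)\ge t\} \]
for the set of states that agree with $q$ on all tests before $t$.

We keep the states in a rooted tree, in which each state $q$ other than
the root has a \emph{key} $k(q)$ that is a test or $\infty$. If $p$ is
a proper ancestor of $q$, then $k(p,q)$ is the key of the child of $p$
on the path to $q$. We put $k(q,q)=\infty$. During an update some states
are marked as \emph{floating}, meaning that they are still looking for
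their place. A floating state has key $\infty$. All other states,
including the root, are \emph{settled}.

\begin{definition}[Separator tree]
  Such a tree is a separator tree if the following conditions hold.
  \begin{description}
  \item[(T1)] If $p$ is a proper ancestor of $q$, then $s(p,q)=k(p,q)$,
    except possibly when $q$ is floating and $p$ is its parent.
  \item[(T2)] States with key $\infty$ are leaves, and no two siblings
    have the same finite key.
  \item[(T3)] Every state has a smaller priority than its children.
  \end{description}
  The tree is \emph{complete} if no state is floating.
\end{definition}

For states $p,q$ with lowest common ancestor $z$ in a separator tree
$T$, let
\[ s_T(p,q)=\min\{k(z,p),k(z,q)\}. \]
Let $t^*$ be the smallest separator between a floating state and its
parent, with $t^*=\infty$ if $T$ is complete. Part (b) below says that
even an incomplete tree is correct up to $t^*$.

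\begin{lemma}\label{lem:tree}
  Let $T$ be a separator tree.
  \begin{enumerate}
  \item[(a)] If $h$ is not the root and $q$ is a proper descendant of
    $h$, then $s(h,q)>k(h)$. In particular, keys increase strictly
    along every downward path.
  \item[(b)] For all $p,q$ we have
    $\min\{s_T(p,q),t^*\}=\min\{s(p,q),t^*\}$.
  \item[(c)] If $T$ is complete and $p\ne q$, then $p$ is an ancestor
    of $q$ if and only if $p$ is the leader of $B(q,s(p,q))$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) By (T2), $k(h)$ is finite. If $g$ is the parent of $h$, then
  $s(g,h)=s(g,q)=k(h)$ by (T1). Now apply (\ref{eq:binary}).

  (b) Suppose first that $p$ and $q$ are settled. If one of them is
  $z$, then $s_T(p,q)=s(p,q)$ by (T1). Otherwise $s(z,p)=k(z,p)$ and
  $s(z,q)=k(z,q)$ are different or both $\infty$, and the same equality
  follows from (\ref{eq:ultra}). In the general case, replace each
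  floating argument by its parent. This does not change $s_T$, and by
  (\ref{eq:ultra}) it does not change $\min\{s,t^*\}$.

  (c) Here $s=s_T$. Let $p$ be a proper ancestor of $q$. Any state $r$
  outside the subtree of $p$ has $s(q,r)\le k(p)<s(p,q)$. So
  $B(q,s(p,q))$ lies in that subtree, and $p$ is its leader by (T3).
  Conversely, let $p$ be this leader and let $z$ be the lowest common
  ancestor of $p$ and $q$. Then $s(q,z)=k(z,q)\ge s(p,q)$, so $z$
  belongs to the set. As $\pi(z)\le\pi(p)$, we get $z=p$.\qed
\end{proof}

Between operations the tree is complete. Each equivalence class then
consists of one state, which is the root or has a finite key, together
with its children of key $\infty$.

\section{Maintaining minimality}\label{sec:update}
\subsection{Performing \proc{Add} and \proc{Merge}}
Both operations make some states float and then call a procedure
\proc{Repair}, which makes the tree complete again. Figure
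\ref{fig:code} gives the code for \proc{Merge} and \proc{Repair}.

\proc{Add} changes no separator between old states, because old states
reach only old states. We attach the new states to the root as floating
children. The exception is when the leader of all states is new. It
then becomes the root, and all other states become its floating
children. Either way we have a separator tree.

\proc{Merge} is built from a step \proc{Retire}$(x,y)$, which gives the
states of colour $x$ the colour $y$ and abolishes $x$. We use it only
when $\ell(x)<\ell(y)$. To merge two colours of equal level, we create
an unused colour one level higher and retire both into it. An unused
colour affects no separator. As in union by rank, a colour of level
$\ell$ stands for at least $2^\ell$ of the colours introduced by
\proc{Add}, so no level exceeds $\log N$. A retired colour keeps a
pointer to its replacement, and $\col(q)$ is found in $O(\log N)$ time.

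Let $C(p,q)$ be the set of colours of the tests that separate $p$ and
$q$. Because we always retire a colour into a later one, only the
separators of that colour are disturbed.

\begin{lemma}\label{lem:retire}
  \proc{Retire}$(x,y)$ deletes $x$ from $C(p,q)$, may insert or delete
  $y$, and makes no other change to this set. If $s(p,q)$ has colour
  $x$, then it increases. Otherwise it is unchanged.
\end{lemma}
\begin{proof}
  Tests of colours other than $x$ and $y$ keep their outcomes. This
  proves the first claim. Since $y$ comes after $x$, it also shows that
  a separator with a colour before $x$ is unchanged, and that one of
  colour $x$ increases. In the remaining case $x\notin C(p,q)$, so for
  each $w$ either both or neither of $pw$ and $qw$ have colour $x$.
  Then $(y,w)$ separates $p$ and $q$ after the step if and only if it
  did before.\qed
\end{proof}

A state is \emph{cut} by \proc{Retire}$(x,y)$ if it, or one of its
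ancestors, has a key of colour $x$. We make all cut states floating
children of the root. By Lemma \ref{lem:retire}, (T1) still holds for
the other states, so we again have a separator tree.

\begin{figure}[t]
\begin{codebox}
\Procname{$\proc{Merge}(c,c')$, where $\ell(c)\le\ell(c')$}
\li \If $\ell(c)<\ell(c')$
\li \Then $\proc{Retire}(c,c')$
\li \Else create a colour $y$ of level $\ell(c)+1$
\li $\proc{Retire}(c,y)$; $\proc{Retire}(c',y)$
\End
\end{codebox}
\begin{codebox}
\Procname{$\proc{Retire}(x,y)$}
\li make every cut state a floating child of the root
\li replace the colour $x$ by $y$
\li $\proc{Repair}()$
\end{codebox}
\begin{codebox}
\Procname{$\proc{Repair}()$}
\li \While some state is floating
\li \Do $q \gets$ the floating state with the smallest pair $(e(q),\pi(q))$
\li $h \gets$ the parent of $q$; $t \gets e(q)$
\li \If $t=\infty$
\li \Then settle all floating states with key $\infty$
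\li \ElseIf $h$ has no child with key $t$
\li \Then settle $q$ with key $t$
\li \ElseIf the child $r$ of $h$ with key $t$ has $\pi(r)<\pi(q)$
\li \Then make $q$ a floating child of $r$
\li \ElseNoIf settle $q$ with key $t$
\li make every state in the subtree of $r$ a floating child of $q$
\End
\End
\end{codebox}
\caption{Updating the separator tree. Pairs are compared
  lexicographically. In the last case of \proc{Repair} we say that $q$
  \emph{captures} the states in the subtree of $r$, including $r$.}
\label{fig:code}
\end{figure}

\subsection{Repairing the tree}
To move a floating state $q$ with parent $h$, we need to know $s(q,h)$.
Equation (\ref{eq:rec}) refers to the successors of $q$ and $h$, and
these may be floating too. We nevertheless evaluate it on the current
tree, obtaining the \emph{estimate}
\[ e(q)=\min\{s_0(q,h),\ 0\cdot s_T(q0,h0),\ 1\cdot s_T(q1,h1)\}. \]
Many estimates may be wrong, but the smallest one is right. This is how
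the cyclic dependence is resolved.

\begin{lemma}\label{lem:repair}
  Each round of \proc{Repair} chooses the floating state $q$ with the
  smallest pair $(s(q,h),\pi(q))$, where $h$ is the parent of $q$, and
  it has $t=s(q,h)=t^*$. After the round, $T$ is a separator tree.
\end{lemma}
\begin{proof}
  If $t^*=\infty$, then $s_T=s$ by Lemma \ref{lem:tree}(b). All
  estimates are then exact and equal to $\infty$, and settling the
  floating states preserves (T1)--(T3).

  Let $t^*$ be finite, and consider any floating $q$ with parent $h$.
  For each letter $a$, the values $s_T(qa,ha)$ and $s(qa,ha)$ are equal
  or both at least $t^*$. In the second case both exceed $t^*$ once $a$
  is prefixed. By (\ref{eq:rec}), the values $e(q)$ and $s(q,h)$ are
  therefore equal or both greater than $t^*$. This proves the first
  claim.

  Now consider the chosen $q$. In each case it ends at or below a child
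  of $h$ with key $t=s(q,h)$. A captured state $z$ has $k(h,z)=t$ both
  before and after the round, and $s(h,z)=t$ by (T1). Nothing changes
  above $h$, and (T1) makes no demand on a floating state and its
  parent. So (T1) is preserved. Conditions (T2) and (T3) follow
  directly from the case distinction.\qed
\end{proof}

\begin{lemma}\label{lem:order}
  In one call of \proc{Repair}, a captured state has not floated
  before. The parents that a state has while it floats are distinct,
  and they remain its ancestors until the end of the call.
\end{lemma}
\begin{proof}
  If a floating state gets a new parent in a round with value $t$, its
  separator from that parent exceeds $t$ by Lemma \ref{lem:tree}(a). By
  Lemma \ref{lem:repair}, the chosen pairs $(t,\pi(q))$ therefore
  increase strictly from round to round.

  After a round with finite $t$, let $u$ be the child of $h$ with key
  $t$. It is $q$ or $r$, and $\pi(u)\le\pi(q)$. We claim that $u$ is
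  never captured afterwards. Suppose that a later round $(t',\pi(q'))$
  is the first to capture it. The top state of the captured subtree has
  key $t'\ge t$, while all keys above $u$ are smaller than $t$. So this
  top state is $u$ and $t'=t$. But then $\pi(q')>\pi(q)\ge\pi(u)$, and
  no capture takes place.

  The root is not captured either. Hence no parent of a floating state,
  and no state settled during the call, is captured later. This gives
  the first statement. It follows that a floating state moves only from
  its parent to a child of that parent, and that the path above it
  never changes. This gives the second.\qed
\end{proof}

Each round settles a state or moves one downwards, so \proc{Repair}
terminates with a complete tree. To update the classes, we unite each
state that floated and ended with key $\infty$ with its parent. Any
other state with key $\infty$ was already in the class of its parent.
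By renaming the smaller class in each union, we spend $O(N\log N)$ total
time on class names and reports.

\subsection{Complexity of one repair}
The word of a test can be long, so tests are stored implicitly. Every
finite estimate has the form $(c,\varepsilon)$ or $a\cdot t$, where $t$
is a key. We represent it by its colour, its length and, in the second
case, the letter $a$ and a pointer to $t$. When a test first becomes a
key, we insert it into a balanced search tree and into an
order-maintenance list. Such a list supports insertion next to a given
item, deletion and comparison in constant time and linear space
\cite{DS}. Two estimates or keys can now be compared in constant time:
compare colours, lengths and first letters, and then the stored
suffixes.

The stored tests of a colour are deleted when it is retired, at a cost
that we charge to their insertion. Until then each of them remains the
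separator of some pair, by Lemma \ref{lem:retire}. Every finite
separator is a key of the complete tree, so fewer than $N$ tests are
stored at any time.

Each state keeps its children with finite keys in a balanced search
tree and its other children in a list. Each colour has a list of the
states whose key has that colour, from which we find the cut states.
The floating states are kept in a balanced search tree ordered by
$(e(q),\pi(q))$.

\begin{lemma}\label{lem:cost}
  Suppose that $f$ states float during an \proc{Add} or a
  \proc{Retire}, and that the complete trees before and after it have
  height at most $D\ge1$. Then it takes
  $O((f+1)D^2(D+\log N))$ time, apart from the costs already charged.
\end{lemma}
\begin{proof}
  A settled state either has not floated, and has its old depth, or has
  its final depth by Lemma \ref{lem:order}. So all intermediate trees
  have height at most $D+1$. Computing an estimate and updating the
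  search tree of floating states thus takes $O(D+\log N)$ time.

  Say that a state \emph{changes} when its parent or key changes. The
  value $s_T(u,v)$ depends only on the paths from the root to $u$ and
  $v$, and a round alters this path only for states that change. We
  register each floating state $q$ with parent $h$ at the states $q0$,
  $q1$, $h0$ and $h1$. We recompute $e(q)$ when $q$ gets a new parent or
  one of these four states changes. By Lemma \ref{lem:order}, $q$ has at
  most $D$ parents, and every state changes at most $D+1$ times. So
  $e(q)$ is computed $O(D^2)$ times. The remaining work is $O(\log N)$
  per change.\qed
\end{proof}

\section{Counting the floating states}\label{sec:count}
A single retirement can cut almost all states. We now show that this
cannot happen often. Recall that the sequence of operations is fixed.
It determines the levels, the sequence of retirements and all sets
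$C(p,q)$. Only the ranks and the priorities are random, and the
separators do not depend on the priorities.

\subsection{Cut states}
The leader of a growing set changes rarely. Indeed, let $A_1\subseteq
A_2\subseteq\cdots$ be nonempty sets of states that are independent of
$\pi$. The leaders of $A_i$ and $A_{i+1}$ differ with probability
$(|A_{i+1}|-|A_i|)/|A_{i+1}|$, and these numbers sum to at most $H_N$.
We charge the cuts of a state to such changes of leader.

\begin{lemma}\label{lem:cut}
  Each state is cut $O(\log^3N)$ times in expectation.
\end{lemma}
\begin{proof}
  Fix a state $q$ and a level $\ell$. Let $X$ be the set of colours of
  level $\ell$ that are retired after $q$ is added. For
  $\theta\in(0,1)$, consider from then on the set
  \[ A(\theta)=\{r\mid \text{every colour in $C(q,r)$ has position at
       least $(\ell,\theta)$}\}. \]
  It contains $q$ and does not depend on $\pi$. It only grows, because
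  separators never decrease. So its leader changes at most $H_N$ times
  in expectation.

  For $x\in X$, consider the moment just before $x$ is retired. Define
  $A_x(\theta)$ like $A(\theta)$, but with $C(q,r)\setminus\{x\}$ in
  place of $C(q,r)$. Let $E_x(\theta)$ be the event that the leader $p$
  of $A_x(\theta)$ has $x\in C(q,p)$. Neither the set nor the event
  depends on $\rho(x)$. We make two observations.

  First, suppose that $\rho(x)=\theta$ and that the retirement of $x$
  cuts $q$. Then $q$ has a proper ancestor $p'$ such that $s(q,p')$ has
  colour $x$. We have $A_x(\theta)=B(q,(x,\varepsilon))$, and this set
  contains $p'$. Its leader $p$ cannot have $s(q,p)>s(q,p')$. Otherwise
  $p$ would be a member of $B(q,s(q,p'))$ with $\pi(p)<\pi(p')$,
  contrary to Lemma \ref{lem:tree}(c). So
  $(x,\varepsilon)\le s(q,p)\le s(q,p')$, and $E_x(\theta)$ holds.
  Integrating over $\rho(x)$ gives
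  \begin{equation}\label{eq:cut}
    \Pr[\text{the retirement of $x$ cuts $q$}]
    \le\int_0^1\Pr[E_x(\theta)]\,d\theta .
  \end{equation}

  Second, suppose that $E_x(\theta)$ holds and $\rho(x)<\theta$. Before
  the retirement, the leader $p$ of $A_x(\theta)$ is not in $A(\theta)$,
  because $x\in C(q,p)$. After it, $A(\theta)$ equals $A_x(\theta)$ by
  Lemma \ref{lem:retire}, because $x$ is retired into a level above
  $\ell$. So this retirement changes the leader of $A(\theta)$. The
  supposition has probability $\theta\Pr[E_x(\theta)]$, and summing over
  $x$ gives
  \[ \theta\sum_{x\in X}\Pr[E_x(\theta)]\le H_N . \]

  Since $|X|\le2N$, it follows from (\ref{eq:cut}) that the expected
  number of cuts of $q$ by colours of level $\ell$ is at most
  \[ \int_0^1\min\{2N,H_N/\theta\}\,d\theta\le 1+H_N\ln(2N). \]
  There are at most $1+\log N$ levels.\qed
\end{proof}

\subsection{Captured states}
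States that are neither new nor cut may also float. They cost one more
logarithmic factor.

\begin{lemma}\label{lem:capture}
  In an \proc{Add} or a \proc{Retire}, the expected number of states
  that float is at most $1+2H_N$ times the expected number of states
  that are new or cut.
\end{lemma}
\begin{proof}
  Let $s$ and $B$ refer to the automaton after the step. Call a pair of
  distinct states \emph{altered} if one of them is new or its separator
  has changed. Let $z$ be a state that floats but is neither new nor
  cut. We claim that $z$ has an ancestor $q$ in the final tree such that
  $\{q,z\}$ is altered.

  If \proc{Add} installs a new root, that root will do. Otherwise $z$
  is captured by some $q$, as a member of the subtree of a state $r$
  with key $t$. By Lemma \ref{lem:order}, $q$ remains an ancestor of
  $z$, and $z$ has not floated before. Whenever a settled state starts
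  to float, so does its whole subtree. Hence $z$ was in the subtree of
  $r$ in the old tree as well, and $r$ had key $t$ there. We have
  $s(q,z)>t$ by Lemma \ref{lem:tree}(a). If $\{q,z\}$ were not altered,
  Lemma \ref{lem:tree}(b) would put $q$ in the old subtree of $r$. This
  contradicts $\pi(q)<\pi(r)$ and proves the claim.

  Now fix the ranks. This fixes the separators and the altered pairs.
  Fix also a smallest set $Z$ of states that meets every altered pair.
  For each choice of $\pi$, the new or cut states meet every altered
  pair, since the old separator of two states is a key on the path to
  one of them. So $|Z|$ is at most the number of new or cut states,
  whatever $\pi$ is.

  For $u\ne v$ we have $B(u,s(u,v))=B(v,s(u,v))$ by (\ref{eq:ultra}).
  By Lemma \ref{lem:tree}(c), one of $u,v$ is an ancestor of the other
  in the final tree with probability $2/|B(u,s(u,v))|$. For fixed $u$,
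  list the other states $v$ by decreasing $s(u,v)$. The $i$th of them
  has $|B(u,s(u,v))|>i$, so these probabilities sum to at most $2H_N$.
  Summing over $u\in Z$ shows that the expected number of states $z$
  as above is at most $2H_N|Z|$. Averaging over the ranks completes the
  proof.\qed
\end{proof}

\subsection{Complexity over a branch}
\begin{theorem}\label{thm:main}
  Given a bound $N$ on the number of states, a coloured automaton can be
  kept minimal under any online sequence of \proc{Add} and \proc{Merge}
  operations in $O(N\log^7N)$ expected total time and $O(N)$ space. The
  classes are always correct.
\end{theorem}
\begin{proof}
  Correctness was shown in Section \ref{sec:update}, and all structures
  used there have size $O(N)$. There are at most $3N$ calls of
  \proc{Repair}. By Lemmas \ref{lem:cut} and \ref{lem:capture}, the
  number of floating states, summed over these calls, has expectation
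  $O(N\log^4N)$.

  It remains to bound the height. Fix the ranks, a moment at which the
  tree is complete, and a state $q$. List the states $r$ by decreasing
  $s(q,r)$, breaking ties by age. By Lemma \ref{lem:tree}(c), each
  proper ancestor of $q$ has a smaller priority than all states before
  it in the list. The number $Y$ of such records is a sum of independent
  indicators with means $1,1/2,1/3,\ldots$, so
  $\mathbb{E}[2^Y]\le\prod_{i\le N}(1+1/i)=N+1$. By Markov's inequality
  and a union bound, all complete trees have height at most $12\log N$,
  except with probability $O(N^{-9})$.

  When they do, Lemma \ref{lem:cost} gives time $O(\log^3N)$ per
  floating state and per call. Otherwise it gives total time $O(N^5)$,
  which contributes $O(1)$ to the expectation.\qed
\end{proof}

\section{Removing values}\label{sec:remove}
We now combine Theorem \ref{thm:main} with the local rule of
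\cite{TAP}. Permanent transitions become the edges of a coloured
automaton. Removable transitions become part of the colours.
Equivalences then cause merges of colours, and merges cause further
equivalences. This feedback needs the online form of the theorem even
if the removals are known beforehand.

\subsection{Feeding equivalences back}
Suppose that all $N$ states have been added. Give each state a fixed
\emph{tag} and a set of \emph{links} $(a,r)$, where $r$ is a state and
the labels $a$ at one state are distinct. Tags and labels fit in a
word, there are $M$ links in all, and links may be deleted. Two states
\emph{match} if they have the same tag and the same labels, and their
links with equal labels lead to equivalent states. The procedure
\proc{Close} merges the colours of matching states until any two
matching states have the same colour.

\begin{lemma}\label{lem:close}
  Over any sequence of link deletions, merges and calls of
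  \proc{Close}, the time spent in addition to that of Theorem
  \ref{thm:main} is $O((N+M)\log^3(N+M))$, plus $O(1)$ per call.
\end{lemma}
\begin{proof}
  The \emph{signature} of a state consists of its tag and its links,
  with each target replaced by the name of its class. Since we rename
  the smaller class in a union, each link changes at most $1+\log N$
  times. We store each signature as a binary trie over the labels, and
  we share identical subtries through a balanced dictionary. Equal
  signatures then have the same identifier, and one change takes
  $O(\log^2(N+M))$ time.

  States are kept in buckets by identifier. Initially all states wait
  in a queue, and a state returns from its bucket to the queue when its
  signature changes. \proc{Close} repeatedly moves a state from the
  queue to its bucket. If the bucket was nonempty, it merges the colour
  of the state with that of one earlier member, unless they are equal.
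  Each bucket thus has a single colour, and we are done when the queue
  is empty. All of this is deterministic given the reports, so Theorem
  \ref{thm:main} applies.\qed
\end{proof}

\subsection{Performing \proc{Remove}}
Consider a DFA with states $Q$, alphabet $\Sigma$, a start state,
accepting states and a partial transition function $\delta$. Its
\emph{size} $m$ is the total number of states, letters and transitions.
\proc{Remove}$(a)$ deletes all transitions labelled $a$. We write $L(q)$
for the language currently accepted from $q$. A letter is
\emph{supported} if it occurs in a word accepted from the start state.
For an MDD without long edges the letters are the assignments
$(x_i,v)$. Then \proc{Remove} is the restriction $x_i\ne v$, and the
supported letters form the valid domains.

\begin{definition}[Twin-free letter]
  A letter $a$ is twin-free if there are no distinct states $p,q$ and
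  word $w$ containing $a$ such that $\delta(p,w)=p$ and $\delta(q,w)=q$.
\end{definition}

A letter is twin-free if it lies on no cycle, or if all its transitions
have the same target. All letters are twin-free if, for some $j$, the
state reached by a word depends only on its last $j$ letters, as for a
sliding window constraint. The letter that advances a counter modulo
$2$ is not twin-free. A twin-free letter stays so when letters are
removed.

To detect empty languages we use a result of Bernstein, Probst and
Wulff-Nilsen \cite{BPW}. In a directed graph of size $m$ with a fixed
source, any sequence of edge deletions can be processed in
$O(m\log^4m)$ expected total time, while queries on whether a vertex is
reachable from the source take constant time. We can also list the
vertices that become unreachable. Each of them is reached from the head
of a deleted edge through such vertices, so a search guided by queries
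finds them all, in $O(m)$ total time.

\begin{theorem}\label{thm:dfa}
  Let a DFA of size $m$ and a set $\Gamma$ of its twin-free letters be
  given. Under online removal of letters of $\Gamma$, the partition of
  the states by their languages and the set of supported letters can be
  maintained in $O(m\log^8m)$ expected total time. If $j$ letters
  outside $\Gamma$ are removed as well, the bound is
  $O((j+1)m\log^8m)$.
\end{theorem}
\begin{proof}
  When a letter outside $\Gamma$ is removed we start afresh, so assume
  $j=0$. Two reachability structures maintain the states reachable from
  the start state and the states with nonempty language. For each letter
  we count the transitions from the first set to the second. The letter
  is supported exactly when its count is positive.

  \emph{Construction.} Let $\Sigma_0=\Sigma\setminus\Gamma$, and give
  its letters distinct nonempty binary codes of equal length
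  $O(\log m)$. Replace the $\Sigma_0$-transitions leaving each $q\in Q$
  by a binary trie of their codes, whose inner nodes below $q$ are new
  auxiliary states. Send every missing edge to a sink $\bot$ with two
  loops, and put $L(\bot)=\emptyset$. This gives $N=O(m\log m)$ states.
  For $u\in\Sigma_0^*$, the code of $u$ leads from $q\in Q$ to
  $\delta(q,u)$, or to $\bot$ if that is undefined. Every other binary
  word leads from $q$ to an auxiliary state or to $\bot$.

  Accepting states get tag $1$ and all other states tag $0$. A state
  $q\in Q$ has the link $(a,\delta(q,a))$ for each remaining transition
  with $a\in\Gamma$ and $L(\delta(q,a))\ne\emptyset$. There are no other
  links. We add all states with distinct colours and call \proc{Close}.
  After each removal we first delete all links that no longer qualify,
  and then call \proc{Close}. The time bound follows from Theorem
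  \ref{thm:main} and Lemma \ref{lem:close}. We show that after each
  call, two states of $Q$ are equivalent if and only if they have the
  same language.

  \emph{Equivalent states have the same language.} The \emph{profile}
  of a state consists of its tag and the pairs $(a,L(r))$ for its links
  $(a,r)$. We maintain the invariant that states of the same colour have
  the same profile. Every word has the form $u$ or $uav$ with
  $u\in\Sigma_0^*$ and $a\in\Gamma$. Whether it lies in $L(q)$ is
  determined by the profile of the state that the code of $u$ reaches
  from $q$. So the invariant implies that equivalent states of $Q$ have
  the same language. Matching states therefore have the same profile,
  and each merge in \proc{Close} preserves the invariant. A removal also
  preserves it, because the new profile of a state is a function of the
  old one: drop the removed label, drop the words that contain it, and
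  drop the pairs whose language is now empty.

  \emph{States with the same language are equivalent.} For distinct
  $p,q\in Q$, consider the words $w$ for which $\delta(p,w)$ and
  $\delta(q,w)$ are defined and distinct. Let $g(p,q)$ be the largest
  number of occurrences of letters of $\Gamma$ in such a word. This
  number is finite. Otherwise some pair of distinct states would repeat
  along a word with a letter of $\Gamma$ in between, and that letter
  would not be twin-free.

  Let $L(p)=L(q)$, and use induction on $g(p,q)$. It suffices to show
  that every binary word leads from $p$ and $q$ to matching states. All
  auxiliary states and $\bot$ match each other, so we need only consider
  the code of a word $u\in\Sigma_0^*$. It leads to two states of
  $Q\cup\{\bot\}$ with the same language, and hence with the same tag
  and the same labels. For such a label $a$, the targets
  $p'=\delta(p,ua)$ and $q'=\delta(q,ua)$ have the same language. Either
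  $p'=q'$ or $g(p',q')<g(p,q)$. In both cases they are equivalent, as
  required.\qed
\end{proof}

\subsection{Domain entailment}
Let the domains be described by a second DFA $U$ over the same
alphabet, whose language contains that of the constraint, and apply
each removal to both automata. The constraint is \emph{entailed} when
the two languages are equal. For example, $U$ may accept all words
\[ w_0\,(x_1,v_1)\,w_1\cdots(x_n,v_n)\,w_n , \]
where $v_i$ is in the domain of $x_i$ and the $w_i\in\Sigma_0^*$ are
strings of unbounded length. Unfolding to a fixed depth cannot
represent such a constraint in general. If the letters of $\Gamma$ lie
on no cycle of either automaton, they are twin-free in the disjoint
union. Applying Theorem \ref{thm:dfa} to this union and comparing the
classes of the two start states gives the following.

\begin{corollary}
  Let the constraint and $U$ have total size $m$, and suppose that the
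  removable letters lie on no cycle of either. Then entailment can be
  detected after every removal in $O(m\log^8m)$ expected total time.
\end{corollary}

\section{Application to congruence closure}\label{sec:cc}
The same feedback decides conjunctions of constraints on cyclic terms.
There are two sorts. \emph{Data} range over an arbitrary nonempty set,
and \emph{trees} are infinite binary trees with a data value at each
node. Every \emph{tree name} $X$ has exactly one definition
$X=\langle u,X_0,X_1\rangle$. It says that the root of $X$ carries the
data term $u$ and that its subtrees are the tree names $X_0$ and $X_1$.
The definitions may be cyclic. A \emph{data term} is
$f(z_1,\ldots,z_k)$ with $k\ge0$, where each $z_i$ is a data term or a
tree name, and $f$ is an uninterpreted function with fixed argument
sorts and a data result. A \emph{formula} consists of the definitions
together with equations and disequations between terms of the same
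sort. In its size, shared subterms are counted once.

\begin{theorem}\label{thm:cc}
  Satisfiability of such a formula of size $m$ can be decided in
  $O(m\log^7m)$ expected time.
\end{theorem}
\begin{proof}
  Make each tree name $X$ a state with successors $X_0$ and $X_1$ and a
  tag of its own. Make each data term $f(z_1,\ldots,z_k)$ a state with
  two loops, tag $f$ and links $(i,z_i)$. Two data terms are then
  equivalent exactly when they have the same colour. Start with distinct
  colours. Merge the colours of $X$ and $u$ for each definition
  $X=\langle u,X_0,X_1\rangle$, and the colours of the two sides of each
  data equation.

  Next compute the least equivalence relation $\approx$ on tree names
  that contains the tree equations and in which $X\approx Y$ implies
  $X_0\approx Y_0$ and $X_1\approx Y_1$. This takes $O(m\log m)$ time
  with union-find, as each union creates two new pairs to examine
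  \cite{HK}. Merge the colours within each class of $\approx$, and call
  \proc{Close}. We answer that the formula is satisfiable if and only if
  no disequation joins equivalent states. The time bound follows from
  Theorem \ref{thm:main} and Lemma \ref{lem:close}.

  Take any model of the definitions and equations. Associate with each
  data term its value, and with each tree name the value at its root. We
  claim that states of the same colour always have the same associated
  value. The merges before \proc{Close} preserve this, since names
  related by $\approx$ denote equal trees. While the claim holds,
  equivalent terms of the same sort are equal in the model. Matching
  data terms then have equal values, so \proc{Close} preserves the claim
  too. A negative answer is therefore correct.

  For the converse, take the final colours as the data values. Let a
  data term denote its colour, and let $X$ denote the tree
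  $w\mapsto\col(Xw)$. Terms of the same sort are now equal exactly when
  they are equivalent. Two applications of $f$ to equal arguments match,
  and so have the same colour. Thus $f$ is well defined on the arguments
  that occur, and we extend it arbitrarily. The definitions and data
  equations hold by construction. The tree equations hold because
  $\approx$ is closed under successors and each of its classes has one
  colour. If the answer is positive, the disequations hold as well.\qed
\end{proof}

\section{Conclusion}
Dynamic reduction in near-linear time does not require an acyclic
structure. A deterministic automaton with arbitrary cycles can be kept
minimal under online merging of outputs, at polylogarithmic expected
cost per state over a branch. Together with the local rule of
\cite{TAP}, this handles the removal of twin-free letters, entailment
when the removable letters lie on no cycle, and congruence closure for
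data-valued functions over recursively defined trees. We have not tried
to lower the exponent of the logarithm, and the algorithm has not been
implemented.

Two problems remain open. One is to remove arbitrary letters in
near-linear total time, since Theorem \ref{thm:dfa} rebuilds the
structure for each letter outside $\Gamma$. The other is to allow
tree-valued unknowns and functions in Theorem \ref{thm:cc}. In both, an
update changes transitions that lie on cycles, and Lemma
\ref{lem:retire} no longer limits the separators it can affect.

\end{document}
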